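# The Cost of Forecasting One History at a Time in Binary Panels with Independent Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robust forecasts of Christensen, Moon, and Schorfheide guard against the worst parameter in an identified set separately at each history. We ask how much they can be improved when regret is averaged over histories. We consider binary panels of length $T$ with unrestricted time-invariant heterogeneity and covariates that take $K$ values, are i.i.d. over time, and are independent of the heterogeneity. With or without first-order state dependence, forecasting from any one element of the identified set has average regret $O(2^{-T/2})$, uniformly in $K$. In the static model with uniform covariates, the history-by-history bounds can remain wide until $T$ is of order $\sqrt K$. For $K\ge T(T+1)$ and large $T$, both robust forecasts for quadratic loss can be strictly dominated on the whole identified set. For the same model and range of $K$, as $T\to\infty$, the minimax classification regret from $n$ sampled units vanishes if and only if $n/(K2^T)\to\infty$.

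JEL CLASSIFICATION: C14, C23, C44, C53

KEY WORDS: Forecasting, Minimax Regret, Panel Data, Partial Identification.

## 1 Introduction

Christensen, Moon, and Schorfheide (2020), henceforth CMS, ask how to forecast a discrete outcome when the data determine the model only up to a set. Their leading case is a short panel of binary choices. For a given individual history, they compute the extreme forecast probabilities over the identified set and choose the forecast with the smallest maximum risk or regret. This paper asks how much better one can do, and how much regret is unavoidable, when performance is averaged over the individuals being forecast.

Can anything be gained when every forecast is already minimax? The least favorable parameter changes from one history to the next, whereas all individuals share one true parameter. We show that this can make the difference between constant and exponentially small regret. Our main model has binary outcomes and arbitrary time-invariant individual response functions. The covariates take $K$ values, are i.i.d. over time, and are independent of the individual's type.

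There are four contributions. First, two parameters that agree on $T$ periods give forecast probabilities that differ by at most $2^{-T/2}$ on average, whatever $K$ is. With first-order state dependence the bound is $11\cdot2^{-T/2}$. Any fixed element of the identified set therefore yields nearly optimal forecasts.

Second, the history-by-history approach can miss this. In the static model with uniform covariates, the largest average width of the CMS bounds is $\exp\{-\Theta(T^2/(K+T))\}$. For $K\ge T(T+1)$ and large $T$, their minimax forecast can have constant quadratic regret at *every* point of the identified set. Their minimax regret forecast can have regret of order at least $T^{-2}$ at every point, and constant regret once linear inequality restrictions are added to the model.

Third, we find how many units are needed. Take the same static model with $K\ge T(T+1)$ and $T\to\infty$, and put $s=n/(K2^T)$. The minimax classification regret vanishes exactly when $s\to\infty$. If also $\log s=o(T)$, it equals $s^{-1/4+o(1)}$. By comparison, the reduced-form distribution has $(2K)^T$ entries.

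Fourth, we show limits to the first result. Its static version extends, with a different base, to three alternatives. Constant regret can be unavoidable with order $T^2$ alternatives, or with binary outcomes and covariates that depend on the type.

The closest earlier results concern empirical Bayes estimation. Skibinsky (1968) proved a $2^{-T}$ bound for mixtures of coins. Li and Yang (2026) bound the average quadratic regret by $2^{-T}$ for static, *monotone* response functions of a scalar covariate when the population distribution is known. They also give exponentially small lower bounds. On their class their upper bound is smaller than ours, and it is proved by bounding the unidentified moment at each history. Theorem 3.2 shows that this approach cannot work without shape restrictions. Chernozhukov, Fernández-Val, Hahn, and Newey (2013) and Davezies, D'Haultfœuille, and Laage (2021) give conditions under which identified sets for average effects shrink exponentially.

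It is known that conditional and ex ante minimax decisions can differ (Seidenfeld and Wasserman, 1993; Grünwald and Halpern, 2011). Our contribution is to quantify the difference in panels. In cryptography, Bogdanov, Mande, Thaler, and Williamson (2019) and Williamson (2026) extend indistinguishability from small to larger sets of bits for permutation-invariant distributions. We need no such invariance. Our device of applying a polynomial to the inner product of two independent draws comes from coding theory (Delsarte, 1973). A related argument for secret sharing appears in Bogdanov, Guo, and Komargodski (2016).

Section 2 gives the setup. Section 3 treats binary forecasts, Section 4 other models, and Section 5 estimation. Proofs are in the Appendix.

## 2 Setup, Examples, and Objectives

### 2.1 Setup

Outcomes $Y_t$ take values in $\{-1,1\}$. Covariates $X_t$ are i.i.d. with a full-support distribution $\nu$ on $K$ *cells*, independently of the unit's type and past outcomes.

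In the **static model**, a type is a function $f$ from cells to $[-1,1]$, and
$$\mathbb P(Y_t=y\mid X_t=x,\text{ past, type})=\tfrac12(1+yf(x)).$$
In the **dynamic model**, $f(x)$ is replaced by $f(x,Y_{t-1})$, and the type includes the unobserved initial outcome $Y_0$. In both models the parameter $\theta$ is an arbitrary distribution over types.

Write $P_\theta^t$ for the distribution of the first $t$ observations $(X^t,Y^t)$. Given a $T$-period distribution $P$, with $T\ge1$, the identified set is $\Theta_0(P)=\{\theta:P^T_\theta=P\}$.

### 2.2 Motivating Examples

**Example 1: Dynamic binary choice.** Let $Y_t=1$ exactly when $u(X_t,Y_{t-1};\lambda)\ge U_t$. Suppose the covariates, the i.i.d. shocks $U_t$, and $(\lambda,Y_0)$ are mutually independent. This is a submodel of the dynamic model for every utility function, shock distribution, and dimension of $\lambda$. With $K=1$ it covers Example 1 of CMS with a time-invariant link. □

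**Example 2: Parity.** Let $\theta_0$ be uniform on $\{-1,1\}^K$. For a set $S$ of $T+1$ cells, let $\theta_S^\pm$ be $\theta_0$ conditioned on $\prod_{x\in S}f(x)=\pm1$. Any $T$ coordinates of $f$ remain uniform, so all these parameters belong to one identified set. When $X_1,\dots,X_{T+1}$ enumerate $S$, the parameters $\theta_S^+$ and $\theta_S^-$ predict opposite outcomes with certainty. The bounds are thus $[0,1]$ at every history with distinct cells, but each $S$ requires its own pair of parameters. □

### 2.3 Objectives

A forecast $d$ of $Y_{T+1}$ is a function of the history $H=(X^{T+1},Y^T)$. Let $p_\theta(H)=\mathbb P_\theta(Y_{T+1}=1\mid H)$, and let $p_L(H)$ and $p_U(H)$ be its infimum and supremum over $\Theta_0(P)$.

We use classification loss $\mathbb I[y\ne d]$ and quadratic loss $(\mathbb I[y=1]-d)^2$. Under quadratic loss, the CMS minimax forecast $d_{mm}(H)$ is the point of $[p_L(H),p_U(H)]$ nearest to $1/2$. Their minimax regret forecast $d_{mmr}(H)$ is the midpoint, with maximum conditional regret $(p_U-p_L)^2/4$.

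Let $d^*_\theta$ be an optimal forecast when $\theta$ is known. The *average regret* of $d$ under a loss $\ell$ is
$$\mathcal R(d,\theta)=\mathbb E_\theta\,\ell(Y_{T+1},d(H))-\mathbb E_\theta\,\ell(Y_{T+1},d_\theta^*(H)).$$
Subscripts $c$ and $q$ indicate the two losses, so $\mathcal R_q(d,\theta)=\mathbb E_\theta(d-p_\theta)^2$. A *selection forecast* is $d^*_{\theta'}$ for one $\theta'\in\Theta_0(P)$, used at all histories.

## 3 Binary Forecasts

In this section $P$ is known.

### 3.1 Selection Forecasts

**Theorem 3.1.** *Let $C=1$ in the static model and $C=11$ in the dynamic model. For all $K$, $\nu$, $P$, and $\theta,\theta'\in\Theta_0(P)$,*
$$\mathbb E\,|p_\theta(H)-p_{\theta'}(H)|\le C\,2^{-T/2}.$$
*Hence $\mathcal R_q(d^*_{\theta'},\theta)\le C2^{-T/2}$ and $\mathcal R_c(d^*_{\theta'},\theta)\le2C2^{-T/2}$.*

The bound passes to every submodel. It cannot be improved beyond exponential order, because the proof of the next theorem gives a pair whose average difference is $2^{-T}$.

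### 3.2 Robust Forecasts

**Theorem 3.2.** *In the static model with uniform $\nu$, for all $K$ and $T$,*
$$\exp\Big(-\frac{3T^2}{K+T}\Big)\le\sup_P\,\mathbb E\,[p_U(H)-p_L(H)]\le\exp\Big(-\frac{T^2}{8(K+T)}\Big).$$

The average width is therefore guaranteed to vanish exactly when $T/\sqrt K\to\infty$, while selection forecasts need only $T\to\infty$. Wide bounds might still lead to good forecasts. The next result shows that they need not.

**Theorem 3.3.** *Consider the static model with uniform $\nu$ and $K\ge T(T+1)$. In each case below there is a $P$, generated by the model, such that*
$$\mathcal R_q(d,\theta)\ge r_0-2^{1-T/2}\qquad\text{for every }\theta\in\Theta_0(P):$$

*(i) $d=d_{mm}$ and $r_0=1/128$;*

*(ii) $d=d_{mmr}$ and $r_0=1/(60(T+1)^2)$;*

*(iii) $d=d_{mmr}$ and $r_0=1/32$, when the model is restricted by $\int\prod_{x\in S}f(x)\,\mathrm d\theta\ge0$ for all sets $S$ of cells.*

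Once $3\cdot2^{-T/2}<r_0$, every selection forecast has strictly smaller average risk than the robust forecast at every point of the identified set. This is consistent with the optimality results of CMS, which condition on the history.

## 4 Multinomial Forecasts and Correlated Covariates

In the static model with $M$ alternatives, a type assigns a distribution $w(\cdot\mid x)$ over the alternatives to each cell. Let TV denote total variation distance.

**Proposition 4.1.** *(i) In this model, all $\theta,\theta'\in\Theta_0(P)$ satisfy*
$$\mathrm{TV}(P^{T+1}_\theta,P^{T+1}_{\theta'})\le\sqrt2\,(M/4)^{(T+1)/2}.$$

*(ii) Let $M=K\ge T(T+1)$ be a power of two and let $\nu$ be uniform. There is a $P$ such that every forecast has average classification regret at least $1/4$ at some $\theta\in\Theta_0(P)$.*

*(iii) For such $M$, the conclusion of (ii) also holds with binary outcomes and $M^2/2$ cells, if $(X_t,Y_t)$ is i.i.d. given the type and the distribution of $X_t$ may depend on the type.*

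Part (i) gives exponential decay for $M\le3$. Parts (ii) and (iii) use the secret sharing scheme of Shamir (1979).

## 5 Sample Size Requirements for the Forecasting Problem

Now $P$ is unknown. The forecaster observes $n$ independent units for $T$ periods and forecasts a further independent unit. Define
$$\mathcal R^*=\inf_{\hat d}\,\sup_\theta\,\mathbb E_\theta\,\mathcal R_c(\hat d,\theta),$$
where the infimum is over all data-dependent, possibly randomized, forecasts.

**Theorem 5.1.** *Consider the static model with uniform $\nu$. Let $T\to\infty$, with $n$ and $K\ge T(T+1)$ depending on $T$, and put $s=n/(K2^T)$.*

*(i) $\mathcal R^*\to0$ if and only if $s\to\infty$.*

*(ii) If $s\to\infty$ and $\log s=o(T)$, then for all large $T$,*
$$\tfrac1{130}\,s^{-1/4}\le\mathcal R^*\le s^{-1/4+o(1)}.$$

The upper bound is attained by $d^*_{\hat\theta}$, where $\hat\theta$ is chosen only to fit the $T$-period distribution. We make no claim that this estimator is easy to compute. The lower bound applies to every procedure, including the Bayesian robust and bagged forecasts of CMS.

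## 6 Conclusion

With binary outcomes and i.i.d. covariates independent of the type, partial identification has an exponentially small average cost, even when the bounds at most histories are $[0,1]$. Guarding against each history separately can cost far more. Two questions remain open. The best base in Theorem 3.1 lies between $1/2$ and $1/\sqrt2$. We also do not know whether exponential decay holds uniformly in $K$ for a fixed $M\ge4$.

## Appendix: Proofs

### A.1 Preliminaries

Write $\|\sigma\|$ for the total mass of $|\sigma|$, and $h^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2$. We use $\mathrm{TV}\le h$, $h^2\le2\mathrm{TV}$, and the fact that $\chi^2$ bounds both $h^2$ and the Kullback–Leibler divergence KL.

For a monic polynomial $Q$, let $\|Q\|=\max_{[-1,1]}|Q|$, and let $|Q|_1$ be the sum of the absolute values of its non-leading coefficients. The monic Chebyshev polynomial of degree $k\ge1$ has $\|Q\|=2^{1-k}$.

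For a loss in $[0,1]$, changing $\theta$ to $\theta'$ changes every risk by at most the total variation distance. Hence, for all $\theta,\theta'$,
$$\mathcal R(d^*_{\theta'},\theta)\le2\,\mathrm{TV}(P^{T+1}_\theta,P^{T+1}_{\theta'}).\tag{A.1}$$
In the binary models, this distance equals $\mathbb E|p_\theta-p_{\theta'}|$ when $\theta,\theta'\in\Theta_0(P)$.

In the static model, $P^T_\theta=P^T_{\theta'}$ exactly when $\theta-\theta'$ annihilates all polynomials in $f$ of degree at most $T$. In that case,
$$P_\theta(y^{T+1}|x^{T+1})-P_{\theta'}(y^{T+1}|x^{T+1})=\frac{y_1\cdots y_{T+1}}{2^{T+1}}\int\prod_{t=1}^{T+1}f(x_t)\,\mathrm d(\theta-\theta').\tag{A.2}$$

For uniform $\nu$, the cells $X_1,\dots,X_{T+1}$ are distinct with probability $\gamma=\prod_{j=1}^T(1-j/K)_+$. If $K\ge T(T+1)$, then $\gamma\ge1/2$.

We use three published results. See Boucheron, Lugosi, and Massart (2013) for the first two and Birgé (2006) for the third.

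* *Entropy inequality.* For bounded $g$, $\mathbb E_\mu g\le\mathrm{KL}(\mu\|\mu_0)+\log\mathbb E_{\mu_0}e^g$.
* *Bounded differences.* If $g$ is a function of $K$ independent variables, each of which can change it by at most $c$, then $\log\mathbb Ee^{\lambda(g-\mathbb Eg)}\le\lambda^2Kc^2/8$.
* *Selection.* For a finite set $\mathcal N$ of distributions, some estimator $\hat P\in\mathcal N$ based on $n$ i.i.d. draws satisfies, for all $P$ and a universal $C$,
$$\mathbb E_Ph^2(\hat P,P)\le C\Big(\min_{P'\in\mathcal N}h^2(P',P)+\frac{1+\log|\mathcal N|}n\Big).$$

### A.2 Supplementary Lemmas

**Lemma A.1.** *Let $\sigma$ be a finite signed measure on functions $f$ from a finite probability space to $[-1,1]$. Put $D_j(\xi_1,\dots,\xi_j)=\int\prod_if(\xi_i)\,\mathrm d\sigma$, and let $\|D_j\|_2$ be its $L^2$ norm under independent draws. For monic $Q$ of degree $k\ge1$,*
$$\|D_k\|_2^2\le\|Q\|\,\|\sigma\|^2+|Q|_1\max_{j<k}\|D_j\|_2^2.$$
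*In particular, if $\sigma$ annihilates polynomials of degree below $k$, then $\|D_k\|_2\le2^{(1-k)/2}\|\sigma\|$.*

*Proof.* By Fubini's theorem, $\|D_j\|_2^2=\iint\langle f,g\rangle^j\,\sigma(\mathrm df)\sigma(\mathrm dg)$, where $\langle f,g\rangle=\mathbb Ef(\xi)g(\xi)\in[-1,1]$. Writing $Q(a)=a^k+\sum_{j<k}c_ja^j$, we get
$$\|D_k\|_2^2+\sum_{j<k}c_j\|D_j\|_2^2=\iint Q(\langle f,g\rangle)\,\sigma(\mathrm df)\sigma(\mathrm dg)\le\|Q\|\,\|\sigma\|^2.$$
For the last claim, take the Chebyshev polynomial. ∎

**Lemma A.2.** *In the static model, for all $\theta,\theta'$ and every monic $Q$ of degree $1\le k\le T+1$,*
$$\mathrm{TV}(P^{T+1}_\theta,P^{T+1}_{\theta'})\le\|Q\|^{1/2}+\big(k+|Q|_1^{1/2}\big)\,h(P^T_\theta,P^T_{\theta'}).$$

*Proof.* Let $z$ range over the values of the first $T+1-k$ observations, and let $w_f(z)$ be the probability of $z$ for type $f$. Put $\sigma_z=w_f(z)(\theta-\theta')(\mathrm df)$ and $m_z=\int w_f(z)\,\mathrm d(\theta+\theta')$. Then $\|\sigma_z\|\le m_z$ and $\sum_zm_z=2$. Define $D_{z,j}$ from $\sigma_z$ as in Lemma A.1, and let
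$$\Delta_{z,j}(y|x)=\int\prod_{t\le j}\tfrac12(1+y_tf(x_t))\,\mathrm d\sigma_z.$$
Define $S_{z,j}$ in the same way with $\theta+\theta'$ in place of $\theta-\theta'$.

For $j<k$ we have $D_{z,j}=\sum_yy_1\cdots y_j\,\Delta_{z,k-1}(y|x)$. By Cauchy–Schwarz, $\|D_{z,j}\|_2^2\le m_z\tau_z$, where $\tau_z=\mathbb E_x\sum_y\Delta^2_{z,k-1}/S_{z,k-1}$ and $0/0=0$. Also
$$\sum_z\tau_z=\sum\frac{(P^T_\theta-P^T_{\theta'})^2}{P^T_\theta+P^T_{\theta'}}\le2h^2.$$
Lemma A.1 and Cauchy–Schwarz over $z$ give
$$\sum_z\|D_{z,k}\|_2\le2\|Q\|^{1/2}+2|Q|_1^{1/2}h.\tag{A.3}$$

Let $A_t$ average a function of $y\in\{-1,1\}^k$ over $y_t$. Since $y_t$ is binary, $I-A_t$ is a contraction in $\ell_1$. Apply the identity
$$I=\prod_t(I-A_t)+\sum_t\Big(\prod_{u<t}(I-A_u)\Big)A_t$$
to $\Delta_{z,k}(\cdot|x)$. The first term is $2^{-k}y_1\cdots y_kD_{z,k}(x)$, with $\ell_1$ norm $|D_{z,k}(x)|$. The norm of $A_t\Delta_{z,k}$ is that of $\Delta_{z,k-1}$ at $x$ with $x_t$ deleted. Averaging over $x$ and summing over $z$,
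$$2\,\mathrm{TV}(P^{T+1}_\theta,P^{T+1}_{\theta'})\le\sum_z\|D_{z,k}\|_2+2k\,\mathrm{TV}(P^T_\theta,P^T_{\theta'}).$$
Now use (A.3). ∎

**Lemma A.3.** *In the static model, if $\theta_F$ is the empirical distribution of $L$ independent draws from $\theta$, then $\mathbb E\chi^2(P^T_{\theta_F}\|P^T_\theta)\le2^T/L$.*

*Proof.* The probability $P_{\theta_F}(y|x)$ averages $L$ independent $[0,1]$-valued variables with mean $P_\theta(y|x)$. Its variance is at most $P_\theta(y|x)/L$. There are $2^T$ values of $y$. ∎

### A.3 Main Results

**Proof of Theorem 3.1.** For the static model, apply Lemma A.2 with the Chebyshev polynomial of degree $T+1$.

For the dynamic model, fix the first observation $z=(x_1,y_1)$. Let $\sigma_z$ be $\theta-\theta'$ weighted by each type's probability of $z$, so that $\sum_z\|\sigma_z\|\le2$. There are $T$ further transitions. The probability of any path with fewer transitions integrates to zero against $\sigma_z$. The probability of staying in state $y$ at cell $x$ is an invertible affine function of $f(x,y)$. We group paths by their first switch of state.

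*No switch.* Products of at most $T-1$ staying probabilities in state $y_1$ integrate to zero, and hence so do all polynomials of degree at most $T-1$ in $f(\cdot,y_1)$. Only the leading term of the path probability remains. The difference in probability is thus at most $2^{-T}\|\sigma_z\|$.

*First switch at transition $\tau\in\{1,\dots,T\}$.* Fix the cell of that transition, and let $\rho$ be $\sigma_z$ weighted by the probability of the switch. Take any product of at most $T-2$ staying probabilities, at any cells and states. Placing the stays in state $y_1$ before the switch and the others after it produces a path with at most $T-1$ transitions. The product therefore integrates to zero against $\rho$. So $\rho$ annihilates all polynomials in $f$ of degree at most $T-2$.

It follows that the difference in the probability of a full path is
$$\pm2^{-(T-1)}\int\prod f(x_t,y_{t-1})\,\mathrm d\rho,$$
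with the product over the $T-1$ transitions other than the first switch.

Let $m=T-\tau$, and suppose first that $m\ge2$. Fix the cells of the $\tau-1$ transitions before the switch and of the one just after it. Their starting states are determined, so we can absorb these $\tau$ factors into $\rho$. The resulting measure $\rho'$ annihilates polynomials of degree at most $m-2$, and $\|\rho'\|\le\|\sigma_z\|$.

Sum the absolute differences over the $2^m$ later outcome sequences and average over the remaining cells. The result is
$$2^{1-\tau}\,\mathbb E\Big|\int\prod_{i=1}^{m-1}f(\xi_i)\,\mathrm d\rho'\Big|,$$
where the $\xi_i$ are independent, each consisting of a cell drawn from $\nu$ and an independent uniform state. By Lemma A.1 this is at most
$$2^{1-\tau}2^{1-m/2}\|\sigma_z\|=2^{2-T/2-\tau/2}\|\sigma_z\|.$$
For $m\le1$ the same bound follows from $|f|\le1$.

Summing over $\tau$ and $z$ and halving,
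$$\mathrm{TV}(P^{T+1}_\theta,P^{T+1}_{\theta'})\le2^{-T}+4(1+\sqrt2)\,2^{-T/2}\le11\cdot2^{-T/2}.$$
The regret bounds follow from $(p_\theta-p_{\theta'})^2\le|p_\theta-p_{\theta'}|$ and (A.1). ∎

**Proof of Theorem 3.2.** *Upper bound.* Fix $x^{T+1}$. Let cell $x$ occur $\alpha_x$ times, and let $N$ be $T+1$ minus the number of distinct cells. Up to terms of degree at most $T$, the monomial $\prod_xf(x)^{\alpha_x}$ equals a product of monic Chebyshev polynomials, which is bounded by $2^{-N}$. By (A.2), $P(y^T|x^T)(p_U-p_L)\le2^{-T-N}$. Hence $\mathbb E[p_U-p_L]\le\mathbb E2^{-N}$.

Let $u=\lceil T/2\rceil$. If the first $u$ draws occupy $j$ cells, they contain $u-j$ repeats. Each of the remaining draws, of which there are at least $T/2$, independently falls in those cells with probability $j/K$. So
$$\mathbb E2^{-N}\le\max_{j\le u}2^{-(u-j)}e^{-jT/(4K)}\le e^{-u\min\{\log2,\;T/(4K)\}}\le e^{-T^2/(8(K+T))}.$$

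*Lower bound.* If $K\ge2T$, Example 2 gives an average width of at least $\gamma\ge e^{-T(T+1)/K}\ge e^{-3T^2/(K+T)}$.

For any $K$, consider constant types $f\equiv\cos U$. Let $U$ be uniform on the even multiples of $\pi/(T+1)$ modulo $2\pi$ under $\theta$, and on the odd multiples under $\theta'$. Then $\mathbb E\cos jU=0$ for $1\le j\le T$ under both, while $\cos((T+1)U)$ equals $1$ under $\theta$ and $-1$ under $\theta'$. The first $T$ moments of $f$ agree, and the next differs by $2^{1-T}$. By (A.2), $\mathbb E|p_\theta-p_{\theta'}|=2^{-T}$. This is at least $e^{-3T^2/(K+T)}$ when $K<2T$. ∎

**Proof of Theorem 3.3.** We have $|(d-p_\theta)^2-(d-p_{\theta^*})^2|\le2|p_\theta-p_{\theta^*}|$. By Theorem 3.1 it suffices to find $\theta^*$ with $\mathcal R_q(d,\theta^*)\ge r_0$ for $P=P^T_{\theta^*}$. At a history with distinct cells, write $S=\{X_1,\dots,X_{T+1}\}$.

*Part (i).* Assign a vector $v_x\in\mathbb F_2^T$ to each cell. Call a history good if its cells are distinct and $v_{X_1},\dots,v_{X_T}$ form a basis. For independent uniform $v_x$, this has probability $\gamma\prod_{j=1}^T(1-2^{-j})\ge1/8$. Fix an assignment for which it has probability at least $1/8$.

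Let $\theta_1$ be the distribution of $f(x)=(-1)^{u\cdot v_x}$ for uniform $u\in\mathbb F_2^T$, and put $\theta^*=(\theta_0+\theta_1)/2$. At a good history, $y^T$ has conditional probability $2^{-T}$ under each of $\theta_0$, $\theta_S^\pm$, and $\theta_1$. Moreover $p_{\theta_1}\in\{0,1\}$, so $p_{\theta^*}\in\{1/4,3/4\}$. Both mixtures $(\theta_S^\pm+\theta_1)/2$ belong to $\Theta_0(P)$, and one has forecast probability $1/2$. Thus $d_{mm}=1/2$ there, and the regret is at least $\frac18\cdot\frac1{16}$.

*Part (ii).* Under $\theta^*$, let the $f(x)$ be independent signs with mean $\delta=1/(T+1)$. By (A.2), at distinct cells each $\theta\in\Theta_0(P)$ gives an outcome sequence with $j$ positive entries the probability
$$2^{-T-1}\big[(1+\delta)^j(1-\delta)^{T+1-j}+(-1)^jc\big]$$
for some constant $c$. Nonnegativity is equivalent to
$$-(1-\delta)^{T+1}\le c\le(1+\delta)(1-\delta)^T.$$
Every such $c$ is attained: give the signs on $S$ this distribution and leave the others independent as before. No marginal on $T$ cells changes.

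The forecast probability is affine in $c$, the true value is $c=0$, and the midpoint of the interval is $\delta(1-\delta)^T$. Conditional on the cells,
$$\mathbb E|d_{mmr}-p_{\theta^*}|=\tfrac12\delta(1-\delta)^T\ge\frac1{2e(T+1)}.$$
By Jensen's inequality and $\gamma\ge1/2$, the regret is at least $1/(8e^2(T+1)^2)\ge r_0$.

*Part (iii).* Take $\theta^*=\theta_0$. At distinct cells, (A.2) gives $p_\theta=(1+c\,y_1\cdots y_T)/2$ with $c=\int\prod_{x\in S}f(x)\,\mathrm d\theta\in[0,1]$. The endpoints are attained by $\theta_0$ and $\theta_S^+$, which satisfy the restrictions. So $|d_{mmr}-p_{\theta^*}|=1/4$ with probability at least $1/2$. ∎

**Proof of Proposition 4.1.** *Part (i).* Let $\sigma=\theta-\theta'$, and let $\Delta_j(y|x)$ be the difference of the $j$-period conditional probabilities. Then $\mathbb E_x\sum_y\Delta_j^2=\iint a^j\,\mathrm d\sigma\,\mathrm d\sigma$, where
$$a(w,w')=\sum_{x,y}\nu(x)w(y|x)w'(y|x)\in[0,1].$$
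This integral vanishes for $j\le T$. The monic Chebyshev polynomial of degree $T+1$ on $[0,1]$ is bounded by $2\cdot4^{-T-1}$, so $\mathbb E_x\sum_y\Delta_{T+1}^2\le8\cdot4^{-T-1}$. Apply Cauchy–Schwarz over the $M^{T+1}$ outcome sequences.

*Part (ii).* Identify cells and alternatives with the field $\mathbb F_M$. Under $\theta_c$, let $Y_t=g(X_t)$, where $g$ is a uniformly drawn polynomial of degree at most $T$ whose coefficient on $x^T$ is $c$. Its values at any $T$ distinct points are independent and uniform, so $P^T_{\theta_c}$ does not depend on $c$.

At distinct cells, $H$ and $c$ determine $Y_{T+1}$. For uniform $c$, however, $Y_{T+1}$ is uniform given $H$. The regret of any forecast, averaged over $c$, is at least $\gamma(1-1/M)\ge1/4$.

*Part (iii).* In the same construction, write $g(X_t)$ as a bit string. Let its last bit be the outcome and append the other bits to the covariate. When the original cells are distinct, the last outcome is determined by $H$ and $c$, and is a fair coin given $H$ alone. The averaged regret is at least $\gamma/2\ge1/4$. ∎

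**Proof of Theorem 5.1.** *Upper bounds.* Suppose $s\ge3$. Put $\eta=(\log s/s)^{1/4}$, $r=\lceil\eta^{-2}\rceil$, and $L=\lceil2^T\eta^{-2}\rceil$. We build a net by Maurey's sampling method (Pisier, 1981).

Given $f\sim\theta$, draw $r$ independent signs with mean $f(x)$ for each cell, and let $\tilde f(x)$ be their average. Outcomes of type $\tilde f$ can be generated by picking one of the current cell's signs at random in each period. They can be coupled with outcomes of type $f$ unless a sign is picked twice. This has probability at most $\binom T2/(Kr)\le\eta^2/2$, so rounding moves $P^T_\theta$ by at most $\eta$ in Hellinger distance. By Lemma A.3, some equally weighted mixture of $L$ rounded types is within a further $\eta$.

There are at most $(r+1)^{KL}$ such mixtures. The selection result gives an estimator $\hat\theta$ with
$$\mathbb E h^2(P^T_{\hat\theta},P^T_\theta)\le C\Big(4\eta^2+\frac{1+KL\log(r+1)}n\Big)\le C'\eta^2$$
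for all $\theta$ and a universal $C'$.

For integers $B\ge2$ and $j\ge1$, take $Q(a)=a^{2j(B-1)}(a^2-1)^j$. It has degree $2Bj$ and $|Q|_1\le2^j$. Also $\|Q\|\le B^{-j}$, because $u^{B-1}(1-u)\le1/B$ on $[0,1]$. If $2Bj\le T+1$, Lemma A.2 and (A.1) give
$$\mathcal R^*\le2B^{-j/2}+2\sqrt{C'}\,(2Bj+2^{j/2})\,\eta.$$
Taking $B=2$ and $j$ fixed but arbitrarily large proves sufficiency in (i). For (ii), fix $B$ and take $j=\lceil2\log(1/\eta)/\log B\rceil=o(T)$. Then $\mathcal R^*=O(\eta^{1-\log2/\log B})$. As $B$ is arbitrary, $\mathcal R^*\le s^{-1/4+o(1)}$.

*Lower bounds.* Put $\bar s=\max\{s,1\}$ and suppose $\log\bar s=o(T)$. We show that $\mathcal R^*\ge\bar s^{-1/4}/130$ for large $T$. This completes (ii). Applied to a subsequence on which $s$ is bounded, it also completes (i).

Now let $L=\lceil64\cdot2^T\sqrt{\bar s}\,\rceil$ and $\varepsilon=(2^T/L)^{1/2}$. Draw $F=(f_1,\dots,f_L)$ independently from $\theta_0$, and let the parameter be $\theta_F$. Let $\mathbb E_x$ average over $(T+1)$-tuples of distinct cells. For functions of $(x,y^T)$ define
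$$[u,v]=\mathbb E_x\sum_{y^T}uv,\qquad\phi_f=\mathbb I[f(x_t)=y_t\text{ for }t\le T]\,f(x_{T+1}),\qquad U_F=\frac1L\sum_l\phi_{f_l}.$$
Then $U_F=P_{\theta_F}(y^T|x^T)(2p_{\theta_F}-1)$. Regret is nonnegative at every history and $\gamma\ge1/2$, so
$$\mathcal R_c(\hat d,\theta_F)\ge\tfrac14\big([1,|U_F|]-[\hat d,U_F]\big).\tag{A.4}$$

*Step 1: the first term.* At each $(x,y^T)$, the variable $Z=LU_F$ is a sum of i.i.d. symmetric $\{0,\pm1\}$-valued terms. It has $\mathbb EZ^2=\varepsilon^{-2}\ge1$ and $\mathbb EZ^4\le4\varepsilon^{-4}$. By Hölder's inequality, $\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}/(\mathbb EZ^4)^{1/2}\ge1/(2\varepsilon)$. Hence $\mathbb E[1,|U_F|]\ge\varepsilon/2$.

*Step 2: the second term.* Let $G=(g_1,\dots,g_L)$ be a draw from the posterior of $F$, independent of $F$ given the data. Its marginal distribution is the prior. Applying Cauchy–Schwarz to the posterior mean of $U_F$,
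$$\mathbb E[\hat d,U_F]\le\big(2^T\,\mathbb E[U_F,U_G]\big)^{1/2}=\varepsilon J^{1/2},\qquad J=\frac1L\sum_{l,l'}\mathbb E[\phi_{f_l},\phi_{g_{l'}}].$$
Let $I_l$ be the mutual information between $f_l$ and $G$. Independence of the $f_l$, data processing, and Lemma A.3 give
$$\frac1L\sum_lI_l\le\frac{I(F;\text{data})}L\le\frac{n2^T}{L^2}\le\frac K{4096}.\tag{A.5}$$

*Step 3: bounding $J$.* If $f$ and $g$ agree on $m$ cells, then
$$[\phi_f,\phi_g]=\psi(m):=2u_{T+1}(m)-u_T(m),\qquad u_j(m)=\binom mj\Big/\binom Kj.$$
Put $m_0=\lfloor5K/8\rfloor$ and $\psi_1(m)=\psi(\min\{m,m_0\})$. Since $|\psi|\le1$, we have $|\psi-\psi_1|\le2\,\mathbb I[m>m_0]$. For $m<m_0$,
$$0\le u_j(m+1)-u_j(m)=\frac jK\binom m{j-1}\Big/\binom{K-1}{j-1}\le\frac jK\Big(\frac58\Big)^{j-1}.$$
So the increments of $\psi_1$ are at most $\kappa/K$ in absolute value, where $\kappa=4(T+1)(5/8)^T$.

Fix $l$, and let $m_{l'}$ count the agreements of $f_l$ with $g_{l'}$. Under the product of the marginal distributions of $f_l$ and $G$, these counts are i.i.d. Binomial$(K,1/2)$. Under that distribution $\psi$ has mean zero, and $m>m_0$ has probability at most $e^{-K/32}$ by Hoeffding's inequality. So $\psi_1$ has mean at most $2e^{-K/32}$.

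Apply the entropy inequality, with this product distribution as $\mu_0$, to $K\sum_{l'}\psi_1(m_{l'})$ and to $\frac K{64}\sum_{l'}\mathbb I[m_{l'}>m_0]$. Using bounded differences for the first, we obtain, under the joint distribution,
$$\mathbb E\sum_{l'}\psi_1(m_{l'})\le\frac{I_l}K+L\Big(2e^{-K/32}+\frac{\kappa^2}8\Big),\qquad\mathbb E\sum_{l'}\mathbb I[m_{l'}>m_0]\le\frac{64}K\big(I_l+Le^{-K/64}\big).$$
The terms containing $L$ vanish, because $L=2^{T+o(T)}$, $K\ge T^2$, and $2(5/8)^2<1$. By (A.5), $J\le129/4096+o(1)$, which is eventually below $1/16$.

By (A.4), the expected regret under the prior is therefore at least
$$\tfrac14\big(\varepsilon/2-\varepsilon/4\big)=\varepsilon/16\ge\bar s^{-1/4}/130.$$
This bounds $\mathcal R^*$ from below. ∎
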